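# Market impact destroys the stationary state of the crowded mixed majority-minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the mixed majority-minority game reaches a stationary state, in the weak sense that the average excess demand conditional on each information pattern converges. For price takers it almost surely does. We show that convergence is lost when agents correct for a fraction $\eta>0$ of their market impact, trend-followers form a fraction $0<f<1/2$ of the population, and many agents hold the same strategies. For a fixed number $P$ of patterns and all but a fraction $O(N^{-1/2})$ of the disorder samples with $N$ agents, the averages almost surely fail to converge, from every initial condition and at every finite learning rate. This holds for all $\eta\in(0,1]$, apart from finitely many values when $P$ is small. The same happens at fixed learning rate and small fixed $\alpha=P/N$ if each random pair of strategies is shared by a large but fixed number of agents. Weaker versions hold without decision noise. Independent strategies at fixed $\alpha$ are not covered.

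## 1. Introduction

Much of what is known about markets of adaptive agents concerns their stationary states. One assumes that time averages settle and computes them with the tools of disordered systems. The minority game [1] is the standard example. De Martino, Giardina and Mosetti [2] extended this programme to a population in which fundamentalists, who want to be in the minority, trade with trend-followers, who want to be in the majority. They found an efficient phase when the fraction $f$ of trend-followers is below $1/2$ and the number of information patterns per agent is small. Their agents ignore their own effect on the price, and the existence of a stationary state is assumed.

In a population of a single type, the role of market impact is well studied. In the minority game, correcting for it drives the agents towards pure strategies and can break replica symmetry [3, 4, 5]. In the majority game the stationary states are again minima of a Hamiltonian [6]. In both cases the correction changes which state is reached. In a mixed population the two groups push the same function in opposite directions, so it is natural to ask whether any state is reached at all.

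We prove that in a crowded market with $0<f<1/2$ none is. The reason is that the correction acts differently on the two types. It drives apart fundamentalists who hold the same strategies, and it binds together trend-followers who do. An equilibrium requires some trend-followers to keep switching. They switch in large blocks, while almost all fundamentalists have frozen, and the few who remain cannot contain the blocks.

Games in which the time averages of learning diverge go back to Shapley and Jordan [7, 8]; see also [9]. These are specially chosen small games. For general games, mixed equilibria are known not to be asymptotically stable for the instantaneous strategies under regularized learning [10]. This does not decide the behaviour of time averages, which converge in matching pennies, for instance. Chaotic learning in random games with memory loss has been found by simulations and path integrals [11]. The existence and reachability of pure equilibria for coordinating and anti-coordinating agents are studied in [12]. Our results concern time averages, for typical disorder and, with decision noise, for every initial condition. We know of no earlier result of this kind for the minority game or its mixed version.

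Section 2 defines the model and states the results. Section 3 derives the conditions that a stationary state would have to satisfy. Section 4 shows that the dynamics cannot sustain such a state. Section 5 lists what remains open. The Appendix contains the estimates on the disorder and the proof for price takers.

## 2. Definitions and outline of the results

There are $N$ agents and $P$ patterns. Agent $i$ has two strategies $a_{i1},a_{i2}\in\{\pm1\}^P$ and a type $\epsilon_i$, equal to $+1$ for a trend-follower and $-1$ for a fundamentalist. Put
$$\xi_i=\frac{a_{i1}-a_{i2}}2,\qquad \Omega=\sum_i\frac{a_{i1}+a_{i2}}2,\qquad A(s)=\Omega+\sum_i s_i\xi_i\in\mathbb R^P .$$
In a *profile* $s$, the values $s_i=+1$ and $s_i=-1$ select the first and the second strategy. Agents with $\xi_i=0$ contribute only to $\Omega$ and are left out of profiles. Two agents are *twins* if they have the same type and the same $\xi_i\neq0$.

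At round $n$ a pattern $\mu(n)$ is drawn uniformly. Independently of it and of each other, the agents choose $s_i(n)=\pm1$ with means
$$\tau_i(n)=\tanh \Gamma y_i(n).$$
Here $y_i$ is half the difference between the scores of the two strategies, and $\Gamma>0$ is the learning rate [13]. For $\Gamma=\infty$ we set $s_i=\tau_i=\operatorname{sign}y_i$, with $\operatorname{sign}0=1$.

We use the standard impact correction [3, 5]. If agent $i$ has used strategy $\tilde g$, the score of strategy $g$ increases by $\epsilon_i a_{ig}^\mu[A^\mu-\eta(a_{i\tilde g}^\mu-a_{ig}^\mu)]$, where $0\le\eta\le1$. Thus, with $\mu=\mu(n)$,
$$y_i(n+1)-y_i(n)=\epsilon_i\big[\xi_i^{\mu}A^{\mu}(s(n))-\eta(\xi_i^{\mu})^2s_i(n)\big].\tag{1}$$
Each step has size at most $N$. The game of [2] is the case $\eta=0$, $\Gamma=\infty$. We have omitted its factor $N^{-1/2}$, which only rescales $y$ and $\Gamma$. At $\eta=1$ each strategy is scored by the payoff it would really have earned.

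Define the running averages
$$x^\mu(n)=\frac Pn\sum_{t<n}A^\mu(s(t))\,\mathbf 1\{\mu(t)=\mu\},\qquad m_i(n)=\frac1n\sum_{t<n}s_i(t).$$
A trajectory is **stationary** if the vector $x(n)$ converges. This says that the averages $\langle A|\mu\rangle$, from which the predictability $H$ is built, exist. On a non-stationary trajectory the frequencies $m_i(n)$ do not all converge either, by (2) below.

For price takers, the assumption made in [2] about these averages is correct.

**Proposition.** *Let $\eta=0$. For all strategies, types, initial conditions and $\Gamma\in(0,\infty]$, the trajectory is almost surely stationary.*

For $\eta>0$ we consider two kinds of disorder. The first, *independent tables*, is that of [2]. All entries $a_{ig}^\mu$ are independent and uniform, and each agent is independently a trend-follower with probability $f$. Call $\eta\in(0,1]$ *admissible* if
$$(1-2f)2^P\ge4P,\qquad\text{or}\qquad \eta\text{ is not a fraction with denominator at most }P.$$
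For example, every $\eta\in(0,1]$ is admissible when $f=1/4$ and $P\ge6$.

**Theorem 1.** *Fix $P\ge1$ and $0<f<1/2$, and take independent tables. With probability $1-O(N^{-1/2})$ the disorder has the following property. For every admissible $\eta$, every $\Gamma\in(0,\infty)$ and every $y(0)$, the trajectory is almost surely not stationary.*

The second kind, *shared tables*, allows $P$ to be proportional to $N$. We draw $M$ independent uniform pairs of strategies and give each to a group of $k$ agents, exactly $fk$ of whom are trend-followers. Then $N=kM$. We let $M\to\infty$ with $P/M\to\beta$, so that $\alpha=\beta/k$.

**Theorem 2.** *Fix a rational $f\in(0,1/2)$. There is $\beta_0(f)>0$, and for each $\beta\in(0,\beta_0)$ there is $k_0(f,\beta)$, with the following property. Fix $k\ge k_0$ with $fk$ an integer, $\eta\in(0,1]$ and $\Gamma\in(0,\infty)$. With probability tending to one over shared tables, the trajectory from every $y(0)$ is almost surely not stationary.*

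Without decision noise, twins who start together can never separate, so we restrict the initial condition. Call $y(0)$ *split* if twin trend-followers have equal values and twin fundamentalists have values at least $N$ apart.

**Theorem 3.** *Let $\Gamma=\infty$. Consider the event that the trajectory from every split $y(0)$ is almost surely not stationary.*

*(a) In the setting of Theorem 1, for each admissible $\eta$, this event has probability at least $1-C(\sqrt\eta+N^{-1/2})$, where $C=C(P,f)$.*

*(b) For $f,\beta,k,\eta$ as in Theorem 2, its probability tends to one.*

The bound $1/2$ in Theorem 1 cannot be raised, as we show at the end of Section 3.

## 3. Statics

Let $\mathcal F_n$ be the history before round $n$, and write $\langle X\rangle_n=n^{-1}\sum_{t<n}X(t)$. If $X(t)$ is bounded and $\mathcal F_{t+1}$-measurable, the martingale law of large numbers allows us to replace it inside $\langle\cdot\rangle_n$ by its conditional mean, with an error $o(1)$. We may condition on $\mathcal F_t$ alone or on $\mathcal F_t$ and $s(t)$. We call this step *averaging*.

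We apply averaging to countably many sequences and to their linear combinations. Integer parameters, sets of agents and coefficients may therefore be chosen after seeing the trajectory. All statements about trajectories hold outside a null set, and $n\to\infty$ is always taken at fixed $N$.

Given the profile $s$, the mean of the step (1) is $D_i(s)/P$, where
$$D_i(s)=\epsilon_i\big[\xi_i\cdot A(s)-\eta|\xi_i|^2s_i\big].$$
Averaging gives
$$x(n)=A(m(n))+o(1),\qquad Py_i(n)/n=D_i(m(n))+o(1).\tag{2}$$
In Sections 3 and 4 we assume $\eta>0$. On a stationary trajectory with limit $x$, put
$$r_i=\frac{\xi_i\cdot x}{\eta|\xi_i|^2}.$$

**Lemma 1.** *On a stationary trajectory each $m_i(n)$ has a limit $m_i$, and $x=A(m)$. For a trend-follower, $m_i$ is the point of $[-1,1]$ nearest to $r_i$. For a fundamentalist, $m_i=-\operatorname{sign}r_i$ if $|r_i|>1$, and $m_i\in\{-1,r_i,1\}$ otherwise.*

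*Proof.* By (2), $Py_i(n)/n=\epsilon_i\eta|\xi_i|^2(r_i-m_i(n))+o(1)$. By Borel–Cantelli, eventually $s_i(n)=\operatorname{sign}y_i(n)$ whenever $|y_i(n)|>\sqrt n$. So for each $\delta>0$ and all large $n$,
$$s_i(n)=\epsilon_i\operatorname{sign}(r_i-m_i(n))\qquad\text{whenever } |r_i-m_i(n)|>\delta .$$
Also $m_i(n+1)-m_i(n)=(s_i(n)-m_i(n))/(n+1)$.

For a trend-follower this gives $\limsup m_i(n)\le\max(r_i,-1)$ and $\liminf m_i(n)\ge\min(r_i,1)$. For a fundamentalist, once $m_i(n)>r_i+\delta$ at a late round, the agent plays $+1$ forever. Once $m_i(n)<r_i-\delta$, it plays $-1$ forever. If neither happens for any $\delta$, then $m_i(n)\to r_i$. ∎

Call an agent *fickle* if $|m_i|<1$ and *frozen* otherwise. A fickle agent has $m_i=r_i$, hence $D_i(m)=0$ and $y_i(n)=o(n)$. Let $T$ and $F$ be the sets of fickle trend-followers and fickle fundamentalists. The set $T$ is a union of classes of twins.

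Set
$$\Psi(u)=\Omega\cdot u+\sum_i\epsilon_i|\xi_i\cdot u| .$$
By Lemma 1, $m_i\,\xi_i\cdot x\le\epsilon_i|\xi_i\cdot x|$, except for fundamentalists with $|r_i|\le1$. For them the excess is at most $2\eta|\xi_i|^2$. Since $|x|^2=x\cdot A(m)$,
$$|x|^2\le\Psi(x)+2\eta\sum_{\epsilon_i=-1,\ |r_i|\le1}|\xi_i|^2.\tag{3}$$

We now list the properties of the disorder that we need. They are proved in the Appendix.

For independent tables, let $n_\xi$ be the number of trend-followers with $\xi_i=\xi$. Define
$$\Delta=\min\Big|\sum_{\xi\ne0}z_\xi n_\xi\,\xi\Big|,$$
where the minimum is over all $z_\xi\in\{0,\pm1\}$, not all zero. Let $\mathbb E_\xi$ denote the mean over one random vector $\xi$.

- **(I1)** Outside an event of exponentially small probability, $\Psi(u)\le-(1-f/2)(1-2f)N\,\mathbb E_\xi|\xi\cdot u|$ for all $u$, and $2\sum_{\epsilon_i=-1}|\xi_i|^2\le(1-f/2)NP$.
- **(I2)** For all $a\ge0$, $\ \mathbb P(\Delta\le a)\le C(P,f)(a+1)N^{-1/2}$.

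For shared tables, index the groups by $c$. There are an absolute constant $C_0$ and positive constants $\beta_0(f)<1$, $\theta(f)$ and $\delta_0(f,\beta)$ such that, for $\beta<\beta_0$, the following hold with probability tending to one.

- **(S1)** The $\xi_c$ are distinct, $|\xi_c|^2\ge P/4$, and $|\sum_c z_c\xi_c|\le C_0\sqrt M|z|$ for all $z\in\mathbb R^M$.
- **(S2)** For each unit vector $u$, $\Psi(u)\le-(1-2f)N/8$, and at least $\theta M$ groups have $|\xi_c\cdot u|\le(1-2f)/128$.
- **(S3)** If $z\in\{0,\pm1\}^M$ has at least $\theta M/8$ nonzero entries, then $|\sum_c z_c\xi_c|\ge\delta_0M$.

**Lemma 2.** *Consider a stationary trajectory.*

*(a) For independent tables with (I1), $\Delta>0$ and $\eta$ admissible, $T$ is not empty.*

*(b) For shared tables with (S1) and (S2), at least $\theta M$ groups have $|r_c|\le1/2$.*

*Proof.* (a) Since $\Delta>0$, every nonzero $\xi\in\{0,\pm1\}^P$ is held by a trend-follower. If $T$ is empty, then $|\xi\cdot x|\ge\eta|\xi|^2>0$ for all such $\xi$. All agents are then frozen, so $x=A(m)$ is a nonzero integer vector.

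If $\eta$ is not a fraction with denominator at most $P$, no agent has $|r_i|=1$. The sum in (3) is empty and $|x|^2\le\Psi(x)<0$, which is impossible.

Suppose instead that $(1-2f)2^P\ge4P$. The $2^P$ subset sums of the coordinates of $x$ are distinct integers, and $\xi\cdot x$ is distributed as the difference of two independent uniform ones. Hence
$$\mathbb E_\xi|\xi\cdot x|\ge\frac{4^P-1}{3\cdot2^P}\ge\frac{2^P}4 .$$
By (I1) the right side of (3) is at most zero, which is again impossible.

(b) By (3) and (S2), $|x|\le16\eta P/(1-2f)$. So at least $\theta M$ groups have $|\xi_c\cdot x|\le\eta P/8\le\eta|\xi_c|^2/2$. ∎

For $f>1/2$ the situation is different. With independent tables and fixed $P$, with high probability the trend-followers holding each $\xi\neq0$ outnumber the fundamentalists holding it by some $d_\xi\ge2$. Choose signs $\sigma_\xi$ to maximize the length of $A=\Omega+\sum_\xi d_\xi\sigma_\xi\xi$. Comparison with one sign reversed gives $\sigma_\xi\,\xi\cdot A\ge d_\xi|\xi|^2$. The profile $s_i=\epsilon_i\sigma_{\xi_i}$ therefore has $s_iD_i(s)>0$ for all $i$. While it is played, all $s_iy_i$ grow linearly and the probabilities of deviating are summable. So for finite $\Gamma$ it is played forever with positive probability.

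## 4. Dynamics

### Twins

For twins $i,j$ of type $\epsilon$, the excess demand cancels from the gap $g=y_i-y_j$:
$$g(n+1)-g(n)=-\epsilon\eta\,(\xi^{\mu(n)})^2\,(s_i(n)-s_j(n)).$$
The gap jumps by $\pm2\eta$ when the twins disagree and $\xi^{\mu(n)}\ne0$. A jump has conditional probability
$$\pi(n)=\frac{|\xi|^2}{P}\cdot\frac{1-\tau_i\tau_j}{2}.$$
For finite $\Gamma$, the odds of an upward against a downward jump are $e^{-2\epsilon\Gamma g}$, whatever the rest of the market does.

**Lemma 3.** *Let $\Gamma<\infty$, or let $\Gamma=\infty$ and $y(0)$ be split. On a stationary trajectory, two twin fundamentalists are not both fickle.*

*Proof.* First let $\Gamma<\infty$. The successive values of $g$ form an initial segment of a Markov chain with steps $\pm2\eta$ and odds $e^{2\Gamma g}$. From any point, this chain moves away from zero forever with probability at least $\prod_{l\ge0}(1+e^{-4\Gamma\eta l})^{-1}>0$. So it eventually moves in one direction only.

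Let $J(n)$ be the number of jumps before round $n$. By Lévy's extension of the Borel–Cantelli lemma [14, §12.15], $J(n)\sim\sum_{t<n}\pi(t)$ whenever this series diverges.

Suppose both twins are fickle, with $m_i=m_j=r$. Choose $b>0$ with $\tanh\Gamma b>|r|$. For each $\delta>0$, the averages of $\tau_i$ and $\tau_j$ over the window $[n,(1+\delta)n)$ tend to $r$. Every late window thus contains a round with $y_i\le b$ and a round with $y_i\ge-b$, and likewise for $y_j$.

In particular $|y_i|\le b+N$ infinitely often, so $\sum\pi(t)=\infty$. After exchanging $i$ and $j$ if necessary, $g$ is eventually nondecreasing and $g(n)=2\eta J(n)+O(1)\to\infty$.

Let $V(n)$ count the rounds $t<n$ with $y_j(t)<0<y_i(t)$. On these rounds $\pi\ge1/(2P)$. Hence, for large $n$,
$$g(n)\ge\eta V(n)/(2P).$$

Take a round in $[n,(1+\delta)n)$ with $y_j\ge-b$, so that $y_i\ge g(n)-b$. Take a round in the next window with $y_i\le b$. Between them $y_i$ crosses the interval $[b,g(n)-b]$ in steps of size at most $N$. For large $n$ it spends at least $g(n)/(2N)$ rounds there, and each of them is counted by $V$. Therefore $V\to\infty$ and
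$$V\big((1+\delta)^2n\big)\ge\Big(1+\frac{\eta}{4PN}\Big)V(n)$$
for all large real $n$. If $(1+\delta)^2<1+\eta/(4PN)$, this contradicts $V(n)\le n+1$.

Now let $\Gamma=\infty$, and label the twins so that $g(0)\ge N$. The gap never decreases. Each step at which $y_i$ becomes negative starts from $y_j<0\le y_i$ and is a jump. Thus $J(n)\to\infty$, which forces $\sum\pi(t)=\infty$. The rest of the argument applies with $b=1$. ∎

**Lemma 4.** *Let $\Gamma<\infty$, let $i,j$ be twin trend-followers, and let $b$ be a positive integer. The rounds with $s_i\ne s_j$ and $|y_i|>2b+2$ have upper density at most $4e^{-2\Gamma b}$.*

*Proof.* Put $p=|\xi|^2/P$. When $|g|>b$, a jump away from zero has conditional probability at most $pe^{-2\Gamma b}$. The gap moves on a lattice and crosses each edge alternately in the two directions. So the number of jumps towards zero from $|g|>b+2$ exceeds the number of jumps away from zero from $|g|>b$ by at most a constant.

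Jumps from $|g|>b+2$ therefore have upper density at most $2pe^{-2\Gamma b}$. A disagreement causes a jump with probability $p$. By averaging, disagreements with $|g|>b+2$ have upper density at most $2e^{-2\Gamma b}$.

If $|g|\le b+2$ and $|y_i|>2b+2$, then $y_i$ and $y_j$ have the same sign and modulus above $b$. A disagreement then has conditional probability at most $2e^{-2\Gamma b}$. ∎

On a stationary trajectory, define the fluctuating demands of the two types by
$$G(s)=\sum_{i\in T}(s_i-m_i)\xi_i,\qquad e(s)=\sum_{i\in F}(s_i-m_i)\xi_i .$$
If $s_j=m_j$ for every frozen $j$, then for $i\in T$,
$$D_i(s)=\xi_i\cdot\big(G(s)+e(s)\big)-\eta|\xi_i|^2(s_i-m_i).\tag{4}$$
Lemma 3 makes $e$ small. It remains to show that the positive feedback $\xi_i\cdot G$ cannot be contained.

### A fixed number of patterns

Let $\Sigma$ be the set of profiles played with positive upper density. Profiles outside $\Sigma$ occupy a set of rounds of density zero. The next lemma says that no set of fickle agents can be self-reinforcing within $\Sigma$.

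**Lemma 5.** *Let $\Gamma<\infty$. On a stationary trajectory there are no $\sigma\in\Sigma$ and nonempty set $I$ of fickle agents such that $\sigma_iD_i(s)\ge1$ for all $i\in I$ and all $s\in\Sigma$ that agree with $\sigma$ on $I$.*

*Proof.* Suppose there are. Let $\lambda=1/(PN^2)$ and
$$Z=-\lambda^{-1}\log\sum_{i\in I}e^{-\lambda\sigma_iy_i}.$$
Then $0\le\min_{I}\sigma_iy_i-Z\le\lambda^{-1}\log N$, so $Z(n)=o(n)$. Each step of $Z$ has size at most $N$. By Hoeffding's lemma, it is at least a convex combination of the steps of the $\sigma_iy_i$, with $\mathcal F_n$-measurable weights, minus $\lambda N^2/2$. Given a profile in $\Sigma$ that agrees with $\sigma$ on $I$, its mean is thus at least $1/(2P)$.

When $Z>b$, the profile differs from $\sigma$ on $I$ with probability at most $Ne^{-2\Gamma b}$. The step of $(Z-b)_+$ is at least $\mathbf 1\{Z>b\}$ times the step of $Z$. Summing and averaging gives
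$$o(1)\ge\Big[\frac1{2P}-(N+1)Ne^{-2\Gamma b}\Big]\,\big\langle\mathbf 1\{Z>b\}\big\rangle_n .$$
Fix an integer $b$ for which the bracket is positive. Then $\{Z>b\}$ has density zero.

On the other hand, $\sigma$ is played with probability at most $e^{-2\Gamma b'}$ when some $\sigma_iy_i<-b'$. Since $\sigma\in\Sigma$, for some integer $b'$ the rounds at which $\sigma_iy_i\ge-b'$ for *all* agents have positive upper density.

Fix an integer $\ell>b+b'+\lambda^{-1}\log N$. From any such round, with probability bounded below, the next $\ell P$ rounds all play $\sigma$ and present each pattern $\ell$ times. This raises $\sigma_iy_i$ by at least $\ell$ for each $i\in I$, and so produces $Z>b$. Averaging along each residue class modulo $\ell P$ shows that $\{Z>b\}$ has positive upper density, a contradiction. ∎

To find a self-reinforcing set we use a geometric fact. Its hierarchy of scales, indexed by dimension, is in the spirit of the perceptron cycling theorem [15].

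**Lemma 6.** *For every $P$ and $K>0$ there is $\rho$ with the following property. If a finite set $\mathcal G\subset\mathbb R^P$ has a point of length above $\rho$, then there are $v\neq0$ and $G_0\in\mathcal G$ with $v\cdot G_0=|v|^2$ such that*
$$G\in\mathcal G,\quad v\cdot G\ge|v|^2,\quad \xi\in\{0,\pm1\}^P,\quad \xi\cdot v>0\qquad\Longrightarrow\qquad\xi\cdot G\ge K .$$

*Proof.* Consider the finitely many subspaces $L$ spanned by subsets of $\{0,\pm1\}^P$. Let $\kappa>0$ be the least distance from a vector of $\{0,\pm1\}^P$ to such a subspace not containing it. Put
$$c_0=0,\qquad c_{d+1}=c_d+\kappa^{-2}\big(K+\sqrt{Pc_d}\big)^2,\qquad\rho=\sqrt{c_P}.$$
Let $(G_0,L)$ maximize $\operatorname{dist}(G,L)^2+c_{\dim L}$ over all pairs. Let $d=\dim L$, and let $v$ be the projection of $G_0$ on $L^\perp$. The maximum $|v|^2+c_d$ exceeds $c_P$, so $v\ne0$.

Take $G$ and $\xi$ as in the statement. By maximality, the projection of $G$ on $L^\perp$ has length at most $|v|$. Since $v\cdot G\ge|v|^2$, this projection equals $v$. Comparison with the pair $(G,\{0\})$ gives $|G-v|^2\le c_d$.

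Since $\xi\cdot v>0$, we have $\xi\notin L$. Comparison with $(G,L+\mathbb R\xi)$ gives
$$\frac{(\xi\cdot v)^2}{\operatorname{dist}(\xi,L)^2}\ge c_{d+1}-c_d .$$
Hence $\xi\cdot v\ge K+\sqrt{Pc_d}$, and $\xi\cdot G\ge\xi\cdot v-|\xi|\,|G-v|\ge K$. ∎

*Proof of Theorem 1.* Take $\rho$ from Lemma 6 with $K=2P(3^P+1)+1$. It depends only on $P$. With probability $1-O(N^{-1/2})$, (I1) holds and $\Delta>\rho$. Fix such a sample and suppose that the trajectory is stationary. By Lemma 2, $T$ is not empty.

Every profile in $\Sigma$ has $s_j=m_j$ for all frozen $j$. By Lemma 3, $|F|\le3^P$. So (4) gives
$$|D_i(s)-\xi_i\cdot G(s)|\le K-1\qquad(i\in T,\ s\in\Sigma).$$

We first show that
$$|G(s)|\le\rho\qquad\text{for all }s\in\Sigma.\tag{5}$$
Otherwise apply Lemma 6 to $G(\Sigma)$, and write $G_0=G(\sigma)$ with $\sigma\in\Sigma$. Let
$$I=\{i\in T:\ \sigma_i\,\xi_i\cdot v>0\}.$$
This set is nonempty, because $v\cdot G(\sigma)>0$ and $\sigma_i-m_i$ has the sign of $\sigma_i$. On $T\setminus I$, the choice $s_i=\sigma_i$ minimizes $s_i\,\xi_i\cdot v$. So every $s\in\Sigma$ that agrees with $\sigma$ on $I$ has $v\cdot G(s)\ge|v|^2$. Lemma 6 then gives $\sigma_i\xi_i\cdot G(s)\ge K$, and hence $\sigma_iD_i(s)\ge1$, for all $i\in I$. This contradicts Lemma 5 and proves (5).

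Next we find $s,s'\in\Sigma$ with
$$G(s)-G(s')=2\sum_{\xi\neq0}z_\xi n_\xi\,\xi,\qquad z_\xi\in\{0,\pm1\}\text{ not all zero}.\tag{6}$$

Suppose first that, for some class of twins in $T$ and some integer $b$, the rounds at which all its members have $|y_i|\le b$ have positive upper density. On these rounds the class plays all $+1$, or all $-1$, with probabilities bounded below and independently of the other agents. There is a choice of the other agents whose conditional probability, restricted to these rounds, has positive upper time average. By averaging, both of its unanimous completions belong to $\Sigma$. They satisfy (6).

Otherwise, for each $b$ and on a set of rounds of density one, each class in $T$ has a member with $|y_i|>2b+2$. By Lemma 4, the rounds at which some class in $T$ is not unanimous have upper density at most $4N^2e^{-2\Gamma b}$. Letting $b\to\infty$, every profile in $\Sigma$ is unanimous on every class in $T$. Since these agents are fickle, two profiles in $\Sigma$ differ on $T$. They satisfy (6).

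Now (5) and (6) give $2\Delta\le2\rho$, a contradiction. ∎

### Extensively many patterns

The constant $\rho$ grows rapidly with $P$, so here we use a balance inequality instead. Let $\phi(y)=\Gamma^{-1}\log\cosh\Gamma y$, or $\phi(y)=|y|$ if $\Gamma=\infty$. On a stationary trajectory,
$$R=\sum_{i\in T}\big[\phi(y_i)-m_iy_i\big]=o(n).$$
If $d_i$ denotes the step (1), the step of $R$ is $\sum_T(\tau_i-m_i)d_i+Q$, where
$$Q=\sum_{i\in T}\big[\phi(y_i+d_i)-\phi(y_i)-\tau_id_i\big].$$
Each term of $Q$ is nonnegative by convexity.

The conditional mean of $d_i$ is $D_i(\tau)/P$. For a frozen agent $\langle|\tau_j-m_j|\rangle_n\to0$, so (4) applies to $\tau$ up to a term of vanishing average modulus. Averaging gives
$$\Big\langle|G(\tau)|^2+G(\tau)\cdot e(\tau)-\eta\sum_{i\in T}|\xi_i|^2(\tau_i-m_i)^2+PQ\Big\rangle_n=o(1).$$
Since $2G\cdot e\ge-|G|^2-|e|^2$,
$$\big\langle|G(\tau)|^2+2PQ\big\rangle_n\le\Big\langle|e(\tau)|^2+2\eta\sum_{i\in T}|\xi_i|^2(\tau_i-m_i)^2\Big\rangle_n+o(1).\tag{7}$$

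*Proof of Theorem 2.* Assume (S1)–(S3) and suppose that the trajectory is stationary. Below, $C_1$ and $C_2$ are absolute constants. By Lemma 3 each group has at most one fickle fundamentalist, so $|e|\le2C_0M$. Thus (7) gives
$$\limsup_n\big\langle|G(\tau)|^2+2PQ\big\rangle_n\le C_1kM^2.\tag{8}$$

*Few trend-followers are undecided.* Fix an integer $b$ with $8k^2e^{-2\Gamma b}\le1$. Let $h$ count the agents of $T$ with $|y_i|\le2b+2$, and let $h_\mu$ count those among them with $\xi_i^\mu\ne0$. In this step the positive constants $\gamma$ and $C$ depend only on $b$ and $\Gamma$, and may change from line to line.

If the pattern is $\mu$, each of these $h_\mu$ agents has $|\tau_i|$ bounded away from one and $|d_i|\ge|A^\mu|-1$. It contributes at least $\gamma|A^\mu|-C$ to $Q$. Given the past, $A^\mu$ is a sum of independent terms, $h_\mu$ of which take both values $\pm1$ with probabilities bounded below. Symmetrization and Khintchine's inequality give $\mathbb E[|A^\mu|\mid\mathcal F_n]\ge\gamma\sqrt{h_\mu}$.

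By (S1), $P^{-1}\sum_\mu h_\mu\ge h/4$. Jensen's inequality then yields
$$\mathbb E[Q\mid\mathcal F_n]\ge\gamma h^{3/2}-CN .$$
With (8), this gives $\limsup_n\langle h\rangle_n=O(M^{2/3})$, uniformly in the initial condition. For large $M$ this is at most $M/(2k)$.

*Groups move as blocks.* Choose one representative $i(c)\in T$ in each group that meets $T$, and put
$$\widetilde G=fk\sum_c(s_{i(c)}-r_c)\,\xi_c ,$$
the sum running over these groups. By Lemma 4, the number of these groups whose trend-followers are not unanimous has upper time average at most
$$\frac M{2k}+4Ne^{-2\Gamma b}\le\frac Mk .$$
By (S1), $\limsup_n\langle|G(s)-\widetilde G|^2\rangle_n\le4C_0^2kM^2$. The conditional mean of $|G(s)-G(\tau)|^2$ is at most $NP$. Hence (8) gives
$$\limsup_n\langle|\widetilde G|^2\rangle_n\le C_2kM^2.\tag{9}$$

*Blocks cannot cancel.* By Lemma 2, choose $\lceil\theta M\rceil$ groups with $|r_c|\le1/2$. Draw two independent uniform rounds $t,t'<n$. The representative of each chosen group acts differently at $t$ and $t'$ with probability tending to $(1-r_c^2)/2\ge3/8$. So for large $n$, with probability at least $1/4$, at least $\theta M/8$ representatives differ. In that case (S3) gives $|\widetilde G(t)-\widetilde G(t')|\ge2fk\delta_0M$. Therefore
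$$2\langle|\widetilde G|^2\rangle_n\ge\mathbb E_{t,t'}|\widetilde G(t)-\widetilde G(t')|^2\ge(fk\delta_0M)^2 .$$
This contradicts (9) once $k>2C_2/(f\delta_0)^2$. ∎

### No decision noise

*Proof of Theorem 3.* Here $\tau=s$. From a split initial condition, twin trend-followers always act together, and Lemma 3 applies.

For (b) we have $\widetilde G=G(\tau)$, so (8) gives (9) directly. The last step of the preceding proof is unchanged.

For (a), assume (I1) and $\Delta>0$, and suppose that the trajectory is stationary. By Lemma 2,
$$w=\max_{i\in T}(1-m_i^2)>0 .$$
Two independent uniform rounds have profiles that differ on $T$ with probability at least $w/2-o(1)$. Their values of $G$ are then at least $2\Delta$ apart. As above, $\liminf_n\langle|G|^2\rangle_n\ge\Delta^2w$.

Each of the at most $3^P$ fickle fundamentalists has the same $m_i$ as some agent of $T$. Hence $\limsup_n\langle|e|^2\rangle_n\le9^PPw$. Dividing (7) by $w$ gives
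$$\Delta^2\le9^PP+2\eta NP .$$
By (I2), this has probability $O(\sqrt\eta+N^{-1/2})$. ∎

## 5. Summary and outlook

Price taking does more for the mixed game than simplify it. At $\eta=0$ the conditional averages climb a potential and converge. In the crowded markets of Theorems 1 and 2, an arbitrarily small impact correction makes their convergence an event of probability zero. For shared tables, and for independent tables with $(1-2f)2^P\ge4P$, this includes $\eta=1$, where agents learn from their true payoffs.

The results have three limitations. First, Lemma 3 uses exact twins, which do not occur for independent tables at fixed $\alpha>0$. Whether a stationary state exists there for $\eta>0$ remains open. Second, we prove that oscillations persist, but give no lower bound on their amplitude that is uniform in $N$. Third, we let time tend to infinity at fixed $N$, which is the opposite order to that of generating functional calculations. The time needed for twin fundamentalists to separate may be long, and estimating it would show when the effect becomes visible in simulations.

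## Appendix: Disorder estimates and price takers

**Independent tables.** An agent has finitely many possible tables and types, and their empirical frequencies concentrate exponentially. The mean of $\Psi(u)/N$ is $-(1-2f)\mathbb E_\xi|\xi\cdot u|$, and $\mathbb E_\xi|\xi\cdot u|$ is a norm in $u$. The mean of $2\sum_{\epsilon_i=-1}|\xi_i|^2$ is $(1-f)NP$. This proves (I1).

For (I2), fix $z$ and choose $\mu$ with $z_\xi\xi^\mu\ne0$ for some $\xi$. The $\mu$-th coordinate of $\sum_\xi z_\xi n_\xi\xi$ is a sum of $N$ independent, identically distributed, bounded, nonconstant variables. Apply the Berry–Esseen theorem and sum over the finitely many $z$.

**Shared tables.** The first two parts of (S1) follow from union bounds. The third is the standard bound $C(\sqrt M+\sqrt P)$ on the norm of a matrix with independent, centred, bounded entries [16, Theorem 4.4.5].

For (S2), the slabs $\{z:|z\cdot u|\le t\}$ have VC dimension $O(P)$. For a class of VC dimension $d$, the expected uniform deviation of the empirical frequencies of $M$ samples is $O(\sqrt{d/M})$ [16, Theorem 8.3.23]. With the bounded differences inequality, the empirical distribution function of $|\xi_c\cdot u|$ is therefore within $C\sqrt\beta$ of the true one, for all unit $u$, with probability tending to one.

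The variable $Y=\xi\cdot u$ is a sum of independent signs with weights, so $\mathbb EY^2=1/2$ and $\mathbb EY^4\le3/4$. Hence
$$\mathbb E\min(|Y|,2)\ge\mathbb E|Y|-\mathbb EY^2/8\ge6^{-1/2}-1/16>1/3 .$$
For small $\beta$ it follows that $\sum_c|\xi_c\cdot u|\ge M/4$. By Chebyshev's inequality, $|\Omega|\le k\sqrt{MP}$ with probability tending to one. Since $\Psi(u)=\Omega\cdot u-(1-2f)k\sum_c|\xi_c\cdot u|$, the first part of (S2) holds for small $\beta$.

For the second part, put $\varepsilon=(1-2f)/128$. We have $Y=X-X'$ with $X,X'$ independent, identically distributed, centred and of variance $1/4$. Thus $\mathbb P(|X|\le1)\ge3/4$. Divide $[-1,1]$ into $\lceil4/\varepsilon\rceil$ equal intervals. By Cauchy–Schwarz, $X$ and $X'$ fall in the same interval with probability at least
$$2\theta:=\frac{9}{16\lceil4/\varepsilon\rceil}.$$
It suffices to take $C\sqrt{\beta_0}\le\theta$.

For (S3), fix $z$ with $j\ge\theta M/8$ nonzero entries. The coordinates of $\sum_c z_c\xi_c$ are independent, and each takes any given value with probability at most $\binom{2j}{j}4^{-j}\le j^{-1/2}$. For large $M$, the ball of radius $\delta_0M$ contains at most $(C\delta_0M/\sqrt P)^P$ integer points. The probability of falling in this ball is thus at most
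$$\Big(C'\delta_0\sqrt{M/(\theta P)}\Big)^P ,$$
which is below $4^{-M}$ if $\delta_0(f,\beta)$ is small. There are at most $3^M$ choices of $z$.

**Proof of the Proposition.** This is the usual argument for stochastic subgradient methods [17, 18], once the potential is identified. At $\eta=0$,
$$y_i(n)=y_i(0)+\epsilon_i\,n\,\xi_i\cdot x(n)/P .$$
The sequence $x(n)$ is bounded and satisfies
$$x(n+1)-x(n)=\frac{A(\tau(n))-x(n)+\zeta(n)}{n+1},$$
where the $\zeta(n)$ are bounded martingale differences. The series $\sum\zeta(n)/(n+1)$ converges almost surely. With $\operatorname{Sign}0=[-1,1]$, define
$$\Phi(x)=\Omega+\sum_i\epsilon_i\operatorname{Sign}(\xi_i\cdot x)\,\xi_i-x .$$
This map has a closed graph, nonempty compact convex values and linear growth. Every limit point of $(x(n),A(\tau(n))-x(n))$ lies on its graph. So the interpolation of $x(n)$ is a bounded perturbed solution of $\dot x\in\Phi(x)$ in the sense of [17].

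We use [17, Theorem 3.6 and Proposition 3.27]. Suppose that a continuous function $W$ is nondecreasing along all solutions, that $W(x(t))>W(x(0))$ for $t>0$ whenever $x(0)$ lies outside a set $\Lambda$, and that $W(\Lambda)$ has empty interior. Then the limit set of every bounded perturbed solution lies in $\Lambda$.

Take $W(x)=\Psi(x)-|x|^2/2$ and $\Lambda=\{x:0\in\Phi(x)\}$. Along a solution, $\xi_i\cdot\dot x=0$ almost everywhere on $\{\xi_i\cdot x=0\}$. Hence $\dot W=|\dot x|^2$ almost everywhere, which gives the required monotonicity.

A point $x\in\Lambda$ is the projection of $\Omega+\sum_{\xi_i\cdot x\ne0}\epsilon_i\operatorname{sign}(\xi_i\cdot x)\xi_i$ on the orthogonal complement of $\{\xi_i:\xi_i\cdot x=0\}$. So $\Lambda$ is finite. The limit set of $x(n)$ is connected and lies in $\Lambda$, and is therefore a single point. ∎
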